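\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sup-Norm Rates and Limit Laws of Constrained Estimators under Strictly Satisfied Elliptic Inequalities of Real Order $\alpha>d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the uniform Lipschitz property of Lebair and Shen, this paper studies the estimation of a function of $d$ variables subject to $Lf\ge0$, where $L$ is a translation invariant elliptic operator of real order $\alpha>d$. Spline theory does not apply to such constraints in general. We replace it by a Liouville theorem and obtain a local stability property in the sup-norm, valid when the true $Lf$ is bounded and bounded away from zero. The property is applied to four problems: least squares in Gaussian regression on the torus; the same on $[0,1]$ when a derivative of real order $\alpha>1$ is nonnegative and its mass is below a known bound; maximum likelihood deconvolution on the torus; and the same on $\R^d$ when $L$ is a differential operator and the data have a moment of positive order. On compact subsets of the region where the assumption on $Lf$ holds, the sup-norm error is $O_P((\log n/n)^{\alpha/(2\alpha+d)})$. If $Lf$ and the design density are also continuous, the normalized sup-norm error converges to an explicit variational constant, and the pointwise error times $n^{\alpha/(2\alpha+d)}$ has a nondegenerate limit law.
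\end{abstract}

\section{Introduction}

Many shape constraints state that a linear operator maps the unknown function to a nonnegative measure. A function is convex when $f''\ge0$, and it is the support function of a planar convex body when $f''+f\ge0$. A density is a location mixture of a kernel $K$ when $Lf\ge0$, where $L$ inverts convolution with $K$. Least squares and maximum likelihood estimators over such classes need no bandwidth. Their integrated error can be bounded by entropy methods \cite{GKM,vdG}, but their behavior at a point and in the sup-norm is much harder to determine.

Two approaches to this question have been developed in one variable. The first studies the knots of the estimator. For convex functions it gives the pointwise limit law \cite{GJWa,GJWb} and the sup-norm rate \cite{DFJ}; the sup-norm error in the monotone case is described in \cite{DKL}. Balabdaoui and Wellner \cite{BW} derived the limit law for $k$-monotone densities with integer $k\ge3$, conditionally on a conjecture about Hermite spline interpolation. They also drew attention to noninteger orders and to more general mixtures.

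The second approach studies the map from the data to the estimator. Lebair and Shen \cite{LS15} deduced from Shadrin's theorem on spline projectors \cite{Shadrin} that this map is uniformly Lipschitz in the sup-norm for B-splines subject to $f^{(m)}\ge0$. They proposed optimal rates and constraints on linear combinations of derivatives as further problems, and later reached the optimal rate with a two stage estimator \cite{LS18}. Shadrin's theorem has been extended to Chebyshev splines on fine partitions \cite{KP}.

Both approaches use ordered knots and locally supported B-splines. A constraint of noninteger order is nonlocal, and in several variables the knots have no order. We know of no earlier pointwise limit law or sharp sup-norm rate for these estimators under elliptic constraints of either kind. This paper treats both kinds, for every real order $\alpha>d$, when the true $Lf$ is bounded and bounded away from zero. Its contributions are the following.

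(1) We prove a deterministic local stability property (Theorem~\ref{thm:main}). Given a crude preliminary bound, if local averages of the noise at scale $h$ are $O(h^\alpha)$, then the estimation error is $O(h^\alpha)$ pointwise. Moreover, the rescaled error depends continuously on the rescaled noise. In regression this gives a sup-norm Lipschitz bound at the true function that is uniform in the sample size (Corollary~\ref{cor:lip}).

(2) We apply this property to the two regression models and the two mixture models of Section~\ref{sec:est}. Theorem~\ref{thm:rate} gives the sup-norm rate $(\log n/n)^{\alpha/(2\alpha+d)}$ away from the boundary and bounds the gaps between knots. Under continuity assumptions, Theorem~\ref{thm:limit} gives the pointwise limit law and the exact sup-norm constant.

Section~\ref{sec:form} introduces the estimators and states the stability property, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:app} contains the statistical results, and Section~\ref{sec:end} concludes.

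{\it Notation}. Let $\ip x=(1+|x|^2)^{1/2}$, let $B(x,r)$ be an open ball, and let $\ip{\cdot,\cdot}$ be the pairing of a distribution with a function. The $L^2$-Sobolev spaces are denoted by $H^s$. Functions on $\T^d=\R^d/\mathbb Z^d$ are viewed as periodic functions on $\R^d$. Cubes are half-open and parallel to the axes. We write $\lesssim$ for an inequality up to a constant that does not depend on the sample size or the scale. Fix $\gamma>0$ with $2\gamma<\min(1,\alpha-d)$, and with $\gamma<\alpha-\lfloor\alpha\rfloor$ if $\alpha\notin\mathbb N$. Put $s=d/2+\gamma$. Then $H^s\subset C^\gamma$ and $s+\gamma<\alpha-d/2$.

\section{Elliptic Shape Constraints: Local Stability Property}\label{sec:form}

Fix a real number $\alpha>d$. Let $\ell_0$ be smooth and nonzero on $\R^d\setminus\{0\}$ and positively homogeneous of degree $\alpha$. Let $L$ be the Fourier multiplier with a symbol $\ell$ such that $\ell(-\omega)=\overline{\ell(\omega)}$. We assume that either $\ell=\ell_0$, or
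\[
\ell\in C^\infty(\R^d),\qquad |\partial^\beta\ell(\omega)|\le C_\beta\ip\omega^{\alpha-|\beta|}\ \text{ for all }\beta,\qquad \ell(\omega)-\ell_0(\omega)=o(|\omega|^\alpha)\ \text{ as }|\omega|\to\infty .
\]
Examples are the elliptic differential operators with constant real coefficients and order greater than $d$, and the Riemann--Liouville derivative, whose symbol is $(i\omega)^\alpha$. The symbols $(1+i\omega)^\alpha$ and $\ip\omega^\alpha$ correspond to mixtures of gamma kernels and of Mat\'ern kernels.

The adjoint $L^*$ has symbol $\overline\ell$ and satisfies the same assumptions. For $0<h\le1$, let $L_h$ have symbol $\ell_h(\omega)=h^\alpha\ell(\omega/h)$, and let $L_0$ have symbol $\ell_0$. Define
\[
T(u):=\int_{\R^d}|u(x)|\ip x^{-d-\alpha}dx .
\]
When $T(u)<\infty$, the formula $\ip{L_hu,\varphi}=\int uL_h^*\varphi$ defines a distribution, by Lemma~\ref{lem:kernel} below.

\subsection{Constrained estimators}\label{sec:est}

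Each model has a domain $\X$ and an open subset $\X_0$ on which the results hold.

In the regression models we observe $y_i=f(x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with $\sigma>0$ and independent standard normal errors. The domain is partitioned into $n$ cells of diameter $O(n^{-1/d})$. The $i$th cell contains $x_i$ and has volume $p_i$. As in \cite{LS15}, the estimator $\wh f$ minimizes $\sum_ip_i(y_i-u(x_i))^2$. The minimum is taken over one of the following classes, which contains $f$.
\begin{itemize}
\item[(R1)] $\X=\X_0=\T^d$, and the class is $\{u\in C(\T^d):Lu\ge0\}$.
\item[(R2)] $\X=[0,1]$, $\X_0=(0,1)$, $\ell(\omega)=(i\omega)^\alpha$, and the class consists of the functions
\[
u(x)=\sum_{j=1}^{\lfloor\alpha\rfloor}c_jx^{\alpha-j}+\int_{[0,1]}\frac{(x-t)_+^{\alpha-1}}{\Gamma(\alpha)}\,d\mu(t),\qquad c_j\in\R,\quad\mu\ge0,\quad\mu([0,1])\le V .
\]
Here $V$ is any fixed number larger than the mass of the measure that represents $f$. For $\alpha=m\in\mathbb N$, this is the class of \cite{LS15} with a bound on the variation of $u^{(m-1)}$.
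\end{itemize}
In the mixture models, $K$ is a probability density on $\X$ with $LK=\delta_0$, so that $K\in H^s$. We observe $n$ independent draws from a law $P$ with density $f=K*\mu_0$, and $P_n$ is their empirical law. The estimator $\wh f=K*\wh\mu$ maximizes the likelihood over all mixing distributions.
\begin{itemize}
\item[(M1)] $\X=\X_0=\T^d$.
\item[(M2)] $\X=\R^d$, $\X_0$ is any open set, $L$ is a differential operator, and $\int|x|^pdP<\infty$ for some $p>0$.
\end{itemize}
In every model, $\mu_0$ and $\wh\mu$ denote the measures that represent $f$ and $\wh f$; on $\X_0$ they equal $Lf$ and $L\wh f$. If the estimator is not unique, any measurable choice is allowed. We assume throughout that the constraint holds strictly:
\begin{itemize}
\item[(P)] On $\X_0$, the measure $\mu_0$ has a density $b$ with $0<\inf b\le\sup b<\infty$.
\end{itemize}
In the mixture models, (P) implies $f>0$ on $\X_0$. This is clear in (M1). In (M2) it holds because $L$ is local and hence $0\in\operatorname{supp}K$.

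Put $e=\wh f-f$, extended by zero outside $[0,1]$ in (R2). Define
\[
\nu=\sum_ip_i\delta_{x_i},\quad \xi=\sum_ip_i\big(y_i-f(x_i)\big)\delta_{x_i}
\qquad\text{or}\qquad
\nu=\frac{P_n}{f\wh f},\quad \xi=\frac{P_n-P}{f}
\]
in the regression and mixture models, respectively. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The optimality conditions of all four problems take the form
\begin{equation}\label{eq:kkt}
L^*g=e\nu-\xi,\qquad g\ge0,\qquad \mu:=b+Le\ge0,\qquad g\mu=0 .
\end{equation}
A \emph{solution of \eqref{eq:kkt} in an open set $\Omega$} is a pair $(e,g)$ of functions on $\R^d$, continuous in $\Omega$, such that $T(e)+T(g)<\infty$ and \eqref{eq:kkt} holds in $\Omega$. In this definition $\nu$ may be any nonnegative Radon measure and $\xi$ any distribution on $\Omega$.

\begin{lemma}\label{lem:kkt}
In each model and for all large $n$, the estimator exists, and there is $g$ such that $(e,g)$ solves \eqref{eq:kkt} in $\X_0$ with $\mu=\wh\mu$. In the mixture models, $0\le g\le1$ and $\|\wh f\|_{H^s}\lesssim1$. In the regression models, $\|\wh f\|_{H^s(\X)}\lesssim1+\|\wh f\|_\nu$ and
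\begin{equation}\label{eq:energy}
\|e\|_\nu^2+T(g)\lesssim\ip{\xi,e}.
\end{equation}
\end{lemma}

\begin{proof}
In the regression models, let $\rho=e\nu-\xi$ be the residual measure.

(R1) For feasible $u$, the measure $Lu$ has mass $\ell(0)\int u$. The $k$th Fourier coefficient of $u$ is therefore $O(\ip k^{-\alpha}\|u\|_1)$, and
$\|u\|_{H^s}\lesssim\|u\|_1\lesssim\|u\|_\nu+n^{-\gamma/d}\|u\|_{H^s}$.
This gives the norm bound, and existence follows by compactness. Optimality means that $\ip{\rho,u}\ge0$ for all feasible $u$, with equality at $\wh f$.

The operators $L$ and $L^*$ have the same finite dimensional null space $Z$. Its elements have mean zero, since (P) forces $\ell(0)\ne0$. As $\rho$ annihilates $Z$, we have $\rho=L^*g_0$ for a continuous $g_0$. Every measure $\mu'\ge0$ that annihilates $Z$ equals $Lu$ for a feasible $u$, so $\int g_0\,d\mu'\ge0$. By the minimax theorem, $\sup_{z\in Z}\min(g_0+z)\ge0$. The supremum is attained because $\min(g_0+z)\to-\infty$ as $\|z\|\to\infty$. Let $g=g_0+z$ for a maximizer $z$. Then $\int g\,d\wh\mu=\ip{\rho,\wh f}=0$ and $\ip{\rho,e}=-\int_\X gb$, which gives \eqref{eq:energy}.

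(R2) The integral term is bounded in $H^s(0,1)$. The powers $x^{\alpha-j}$ lie in $H^s(0,1)$, and for large $n$ the norms $\|\cdot\|_\nu$ are uniformly equivalent on their span. This gives the norm bound and existence. Put $g_0(t)=\ip{\rho,(\cdot-t)_+^{\alpha-1}}/\Gamma(\alpha)$. Optimality means that $\rho$ annihilates the powers and that, for some $\lambda\ge0$,
\[
g_0+\lambda\ge0\ \text{ on }[0,1],\qquad (g_0+\lambda)\wh\mu=0,\qquad \lambda\big(V-\wh\mu([0,1])\big)=0 .
\]
Let $g=g_0+\lambda$ on $[0,\infty)$ and $g=0$ elsewhere, so that $g=\lambda$ on $[1,\infty)$.

For $\varphi\in C_c^\infty(0,1)$, the function $L\varphi$ is supported in $(0,\infty)$ and has integral zero, while $L^*\varphi$ is supported in $(-\infty,1)$. Fractional integration inverts both operators:
\[
\int(x-t)_+^{\alpha-1}L\varphi(t)\,dt=\Gamma(\alpha)\varphi(x),\qquad \int(x-t)_+^{\alpha-1}L^*\varphi(x)\,dx=\Gamma(\alpha)\varphi(t).
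\]
Differentiating the second identity at $t=0$ shows that $\int_0^1x^{\alpha-j}L^*\varphi=0$. These facts give \eqref{eq:kkt} in $(0,1)$. Finally, $\ip{\rho,e}=-\int g\,d\mu_0-\lambda(V-\mu_0([0,1]))$, which gives \eqref{eq:energy}.

(M1), (M2) The kernel is continuous, and in (M2) it vanishes at infinity. A maximizer thus exists among subprobability measures, and it has mass one. Clearly $\|\wh f\|_{H^s}\le\|K\|_{H^s}$. Differentiating the log-likelihood toward point masses, as in \cite{Lindsay}, shows that
\[
g(t):=1-\int\frac{K(x-t)}{\wh f(x)}\,dP_n(x)\ge0 .
\]
Moreover, $\int g\,d\wh\mu=0$ and $L^*g=1-P_n/\wh f=e\nu-\xi$ in $\X_0$.
\end{proof}

\subsection{Local stability property: main result}

We measure the noise near $x$ at scale $h$ by
\[
N_h(\xi;x):=\sup\Big\{h^{-d}\big|\ip{\xi,\varphi((\cdot-x)/h)}\big| \ :\ \varphi\in C_c^\infty(B(0,1)),\ \|\varphi\|_{H^s}\le1\Big\}.
\]
If $\xi$ is a measure, then $N_h(\xi;x)\lesssim h^{-d}|\xi|(B(x,h))$. Fix $r\in(0,1]$, $A\ge1$ and $c>0$. A solution of \eqref{eq:kkt} in $\Omega=B(0,r)$ is \emph{admissible at scale $h$} if the following hold.
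\begin{itemize}
\item[(A1)] $A^{-1}\le b\le A$ in $\Omega$, and $A^{-1}\le h^{-d}\nu(Q)\le A$ for every cube $Q\subset\Omega$ of side $h$.
\item[(A2)] $N_h(\xi;x)\le Ah^\alpha(1+|x|/h)^{1/8}$ whenever $B(x,h)\subset\Omega$.
\item[(A3)] $|e|+g\le h^c$ in $\Omega$. If $L$ is not a differential operator, then also $T(e)\le h^c$ and $T(g)\le h^{\alpha+c}$.
\end{itemize}
Admissibility around another center is defined by translation.

The \emph{rescaling} with center $z$ and scale $R\le1$ is
\[
e^{z,R}=R^{-\alpha}e(z+R\,\cdot),\qquad g^{z,R}=R^{-2\alpha}g(z+R\,\cdot),\qquad \xi^{z,R}=R^{-\alpha}\xi(z+R\,\cdot),
\]
together with $b^{z,R}=b(z+R\,\cdot)$ and $\nu^{z,R}=\nu(z+R\,\cdot)$. Measures are rescaled as distributions, so Lebesgue measure is unchanged. The rescaled objects satisfy \eqref{eq:kkt} with $L_R$ in place of $L$. As $R\to0$, this leads to the problem
\begin{equation}\label{eq:lim}
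L_0^*g=ae-\xi,\qquad g\ge0,\qquad \mu:=b+L_0e\ge0,\qquad g\mu=0\qquad\text{in }\R^d,
\end{equation}
where $a$ and $b$ are measurable functions with values in $[A^{-1},A]$. A solution of \eqref{eq:lim} is called \emph{slowly growing} if $|e|+g=O(\ip x^{1/4})$.

\begin{theorem}\label{thm:main}
Let $L$ be as above, of order $\alpha>d$. There are $C,h_0>0$, depending only on $L,r,A,c$, such that the following hold.
\begin{itemize}
\item[(1)] If $(e,g)$ is admissible at a scale $h\le h_0$, then $\mu(B(0,Ch))>0$ and
\[
|e(x)|\le Ch^\alpha(1+|x|/h)^{1/8},\qquad g(x)\le Ch^{2\alpha}(1+|x|/h)^{1/4},\qquad |x|\le r/2 .
\]
\item[(2)] Consider a sequence of solutions that are admissible at scales $h\to0$. Suppose that $\xi^{0,h}$, $\nu^{0,h}$ and $b^{0,h}$ converge as distributions to $\xi_\infty$, $a_\infty$ and $b_\infty$. Then \eqref{eq:lim} with these data has exactly one slowly growing solution, and $(e^{0,h},g^{0,h})$ converges to it locally uniformly.
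\end{itemize}
\end{theorem}

The next corollary, proved in Section~\ref{sec:app}, is the counterpart of the uniform Lipschitz property. The theorem of \cite{LS15} compares two arbitrary data vectors, whereas here one of them must come from a function satisfying (P).

\begin{corollary}\label{cor:lip}
In models (R1) and (R2), assume (P) and let $J\subset\X_0$ be compact. There is $C$ such that, for all large $n$ and every data vector $y\in\R^n$,
\[
\sup_J|\wh f-f|\le C\Big(\max_i|y_i-f(x_i)|+n^{-\alpha/d}\Big).
\]
\end{corollary}

\subsection{Overview of the proof}

System \eqref{eq:kkt} is an obstacle problem of order $2\alpha$ for $g$. If the error were much larger than $h^\alpha$ somewhere, we could rescale at the length where it has size one. The noise is negligible at that length, so the limit would be a nonzero solution of \eqref{eq:lim} with $\xi=0$. A Liouville theorem (Proposition~\ref{prop:liouville}) excludes this, and the same theorem identifies the limit in statement (2).

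Deriving estimates from Liouville theorems by rescaling is a standard method for elliptic equations \cite{GS,PQS}, and \cite{Serra} uses it with growth control for nonlocal equations. The sign property behind Proposition~\ref{prop:liouville} also underlies the uniqueness proof for the convex case in \cite{GJWa}. Here it is combined with a weighted commutator estimate, which needs no information about the knots.

\section{Proof of the Local Stability Property}\label{sec:proof}

\subsection{Technical lemmas}

Choose $\omega_0\ge1$ such that $|\ell(\omega)|\gtrsim|\omega|^\alpha$ for $|\omega|\ge\omega_0$. Fix a real even $\theta\in C_c^\infty(\R^d)$ that equals one on $B(0,\omega_0)$. The first lemma applies equally to $L^*$.

\begin{lemma}\label{lem:kernel}
The following hold uniformly in $h\in[0,1]$.
\begin{itemize}
\item[(1)] For a Schwartz function $\varphi$, we have $|L_h\varphi(x)|\le C_\varphi\ip x^{-d-\alpha}$, where $C_\varphi$ is bounded by a fixed Schwartz seminorm of $\varphi$. Moreover, $L_h\varphi\to L_0\varphi$ uniformly as $h\to0$.
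\item[(2)] If $T(u)<\infty$, then $\|u\|_{C^\gamma(B(0,1/2))}\lesssim T(u)+N_1(L_hu;0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $\ell=\ell_0$, we may take $h=0$. In all cases, $|\partial^\beta\ell_h(\omega)|\lesssim(h+|\omega|)^{\alpha-|\beta|}$. Split the Fourier transform of $L_h\varphi$ by a smooth partition of unity. The piece supported in $|\omega|\ge1/2$ is bounded in the Schwartz space. The other pieces are supported in the annuli $|\omega|\asymp2^{-j}$ with $h\le2^{-j}\le1$ and, if $h>0$, in one ball of radius $2^{-j}\asymp h$. The inverse transform of the $j$th piece is $O(2^{-j(d+\alpha)}\ip{2^{-j}x}^{-d-\alpha-1})$. Summing over $j$ gives the bound. The convergence follows by dominated convergence on the Fourier side.

(2) Let $q_h$ be the inverse Fourier transform of $(1-\theta)/\ell_h$. These symbols are of order $-\alpha$, uniformly in $h$. Take $\chi\in C_c^\infty(B(0,1/2))$ equal to one near the origin. Then $Q_h=\chi q_h$ is bounded in $H^{s+\gamma}$, and $(1-\chi)q_h$ is bounded in the Schwartz space. Let $\theta^\vee$ be the inverse transform of $\theta$. By statement (1),
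\[
S_h:=\delta_0-L_hQ_h=\theta^\vee+L_h\big((1-\chi)q_h\big)
\]
satisfies $|S_h|+|\nabla S_h|\lesssim\ip x^{-d-\alpha}$. Now use the identity $u=S_h*u+Q_h*L_hu$ and the bound $\|Q_h(x-\cdot)-Q_h(x'-\cdot)\|_{H^s}\lesssim|x-x'|^\gamma$.
\end{proof}

\begin{lemma}\label{lem:scale}
If $R\ge h$, then $N_R(\xi;x)\lesssim\sup_{|y-x|\le2R}N_h(\xi;y)$.
\end{lemma}

\begin{proof}
Let $\Lambda=R/h$, and let $\varphi$ be a test function from the definition of $N_R$. Then $\|\varphi(\cdot/\Lambda)\|^2_{H^s}\le\Lambda^d$. A lattice partition of unity splits $\varphi(\cdot/\Lambda)$ into $O(\Lambda^d)$ pieces $\varphi_j$, supported in unit balls, with $\sum_j\|\varphi_j\|^2_{H^s}\lesssim\Lambda^d$. By the Cauchy--Schwarz inequality, $\sum_j\|\varphi_j\|_{H^s}\lesssim\Lambda^d$. Apply the definition of $N_h$ to each piece.
\end{proof}

For $R>0$, define the weight $w_R(x)=\ip{x/R}^{-d}$.

\begin{lemma}\label{lem:comm}
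For every $\epsilon>0$ there is $C_\epsilon$ with the following property. If $v$ is smooth and $v$ and all its derivatives are $O(\ip x^{1/4})$, then for all $R>0$,
\[
\big\|w_R^{-1}L_0^*(w_R^2v)-w_RL_0^*v\big\|_2\le\epsilon\|w_RL_0^*v\|_2+C_\epsilon R^{-\alpha}\|w_Rv\|_2 .
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $R=1$. Put $w=w_1$ and $U=wv$. Then $U$ lies in every Sobolev space, and the left side is the norm of $(w^{-1}L_0^*w-wL_0^*w^{-1})U$.

Write $L_0^*=M_1+M_2$, with symbols $\theta\overline{\ell_0}$ and $(1-\theta)\overline{\ell_0}$. By Lemma~\ref{lem:kernel}, the kernel of $M_1$ is $O(\ip x^{-d-\alpha})$. Since $w(x)/w(y)\lesssim\ip{x-y}^d$, the operators $w^{\pm1}M_1w^{\mp1}$ have kernels of size $O(\ip{x-y}^{-\alpha})$. They are bounded on $L^2$ because $\alpha>d$.

The operator $M_2$ has a smooth symbol of order $\alpha$. By the pseudodifferential calculus \cite[Chapter~18]{Hormander}, the operators $w^{\pm1}M_2w^{\mp1}-M_2$ have order $\alpha-1$, and so map $H^{\alpha-1}$ to $L^2$. Hence the left side is $O(\|U\|_{H^{\alpha-1}})$. The same bounds and ellipticity give
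\[
\|U\|_{H^\alpha}\lesssim\|M_2U\|_2+\|U\|_2\lesssim\|wL_0^*v\|_2+\|U\|_{H^{\alpha-1}} .
\]
The interpolation inequality $\|U\|_{H^{\alpha-1}}\le\epsilon'\|U\|_{H^\alpha}+C_{\epsilon'}\|U\|_2$, with $\epsilon'$ small, completes the proof.
\end{proof}

\subsection{A Liouville theorem}

\begin{proposition}\label{prop:liouville}
For $i=1,2$, let $(e_i,g_i)$ be a slowly growing solution of \eqref{eq:lim} with data $(\xi_i,a,b)$. If $\xi_1-\xi_2\in L^2(\R^d)$, then
\begin{equation}\label{eq:contract}
\int a\,(e_1-e_2)^2\le\int a^{-1}(\xi_1-\xi_2)^2 .
\end{equation}
If $\xi_1=\xi_2$, then $(e_1,g_1)=(e_2,g_2)$.
\end{proposition}

\begin{proof}
Put $u=e_1-e_2$, $v=g_1-g_2$ and $\zeta=\xi_1-\xi_2$. Then $L_0^*v=au-\zeta$ and $L_0u=\mu_1-\mu_2$. Testing $\mu_i=b+L_0e_i$ with translates of a bump function gives $\mu_i(B(x,1))=O(\ip x^{1/4})$. By complementarity,
\begin{equation}\label{eq:sign}
\int w_R^2v\,d(\mu_1-\mu_2)=-\int w_R^2g_1\,d\mu_2-\int w_R^2g_2\,d\mu_1\le0 .
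\end{equation}

Let $\tilde v$ be a mollification of $v$, and put $\psi=w_R^2\tilde v$. The function $\psi$ and all its derivatives are $O(\ip x^{-2d+1/4})$. The same bound holds for $L_0^*\psi$. Indeed, the kernel of $M_1$ is $O(\ip x^{-d-\alpha})$, and $M_2(1-\Delta)^{-k}$ has a bounded, rapidly decreasing kernel for large $k$. These bounds are uniform when $\psi$ is multiplied by expanding smooth cutoffs. Since $2d-1/2>d$, dominated convergence gives $\int\psi\,d(\mu_1-\mu_2)=\int uL_0^*\psi$.

Apply Lemma~\ref{lem:comm} to $\tilde v$ and let the mollification width tend to zero. Together with \eqref{eq:sign}, this yields
\[
\int w_R^2u(au-\zeta)\le\|w_Ru\|_2\Big(\epsilon\|w_R(au-\zeta)\|_2+C_\epsilon R^{-\alpha}\|w_Rv\|_2\Big).
\]
We have $R^{-\alpha}\|w_Rv\|_2=O(R^{d/2+1/4-\alpha})$, which tends to zero as $R\to\infty$. The finite number $Y_R=\|w_R\sqrt a\,u\|_2$ therefore satisfies
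\[
Y_R\le\|\zeta/\sqrt a\|_2+C\epsilon\big(Y_R+\|\zeta\|_2\big)+o(1),
\]
where $C$ depends only on $A$. Letting $R\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:contract}.

If $\zeta=0$, then $e_1=e_2$, $\mu_1=\mu_2$ and $L_0^*v=0$. The Fourier transform of $v$ is thus supported at the origin. So $v$ is a polynomial, and by its growth it is constant. For a nonnegative test function $\varphi$ of integral one,
\[
R^{-d}\int\varphi(x/R)\,d\mu_1\ge A^{-1}-O(R^{1/4-\alpha}),
\]
so $\mu_1\ne0$. Both $g_1$ and $g_2$ vanish on the support of $\mu_1$, and hence $v=0$.
\end{proof}

\subsection{Compactness of rescaled solutions}

\begin{proposition}\label{prop:compact}
Let $R_j\to0$ and $r_j\to\infty$. Let $(e_j,g_j)$ solve \eqref{eq:kkt} in $B(0,r_j)$, with operator $L_{R_j}$ and data $(\xi_j,\nu_j,b_j)$. Suppose that
\begin{itemize}
\item[(i)] $|e_j|+g_j\lesssim\ip x^{1/4}$ in $B(0,r_j)$;
\item[(ii)] either $L$ is a differential operator, or $\int_{|x|\ge r_j}(|e_j|+|g_j|)\ip x^{-d-\alpha}dx\to0$;
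\item[(iii)] $N_1(\xi_j;\cdot)$ is locally bounded uniformly in $j$, the $b_j$ are uniformly bounded, and $(\xi_j,\nu_j,b_j)$ converges as distributions to data $(\xi,a,b)$ for \eqref{eq:lim}.
\end{itemize}
Then $(e_j,g_j)$ converges locally uniformly to a slowly growing solution of \eqref{eq:lim}.
\end{proposition}

\begin{proof}
If $L$ is a differential operator, set $e_j=g_j=0$ outside $B(0,r_j)$. This does not affect the equations in the ball, so the tail condition in (ii) holds in all cases. In particular, $T(e_j)+T(g_j)$ is bounded.

By Lemma~\ref{lem:kernel}(1), the nonnegative measures $\mu_j=b_j+L_{R_j}e_j$ have locally bounded mass. The same is true of the $\nu_j$, since they are nonnegative and converge. Thus $N_1(L_{R_j}e_j;\cdot)$ and $N_1(L_{R_j}^*g_j;\cdot)$ are locally bounded. By Lemma~\ref{lem:kernel}(2), $e_j$ and $g_j$ are locally bounded in $C^\gamma$.

Along a subsequence, $(e_j,g_j)\to(e,g)$ locally uniformly and $\mu_j\to\mu$ vaguely. Then $e_j\nu_j\to ae$ and $g\mu=0$. Lemma~\ref{lem:kernel}(1), conditions (i) and (ii), and dominated convergence give $L_{R_j}e_j\to L_0e$ and $L_{R_j}^*g_j\to L_0^*g$. Hence $(e,g)$ is a slowly growing solution of \eqref{eq:lim}. It is unique by Proposition~\ref{prop:liouville}, so the whole sequence converges.
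\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(1) Put $\kappa=1/(8\alpha)$ and $k=4\alpha/c$. For $x\in\Omega$ and $M\ge h$, define
\[
m(x)=\max\big(|e(x)|^{1/\alpha},\,g(x)^{1/(2\alpha)}\big),\qquad H_M(x)=M^{1-\kappa}(M+|x|)^\kappa(r-|x|)^{-k}.
\]
Let $M$ be the least number in $[h,\infty)$ such that $m\le H_M$ in $\Omega$. The two pointwise bounds follow once we show that $M\lesssim h$ for small $h$.

Suppose instead that there are admissible solutions with $h\to0$ and $M/h\to\infty$. Since $M>h$ and $m/H_M$ tends to zero at $\partial\Omega$, there is $z\in\Omega$ with
\[
m(z)=H_M(z)=:R\ge M .
\]
Put $\delta=r-|z|$. By (A3), $R\le h^{c/(2\alpha)}$. Also $\delta^{-k}\le R/M\le1/h$, so $\delta\ge h^{c/(4\alpha)}$. Therefore
\[
R\to0,\qquad \delta/R\to\infty,\qquad \delta^{-d-\alpha}\le h^{-c/2}.
\]
We apply Proposition~\ref{prop:compact} to the rescalings with center $z$ and scale $R$, on the balls of radius $\delta/(2R)$.

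To check (i), note that $R\lesssim M+|z|$. This follows from the formula for $H_M(z)$ if $|z|\le r/2$, and from $R\le1$ otherwise. Consequently,
\begin{equation}\label{eq:slow}
H_M(z+Rx)\le2^kR\Big(1+\frac{R|x|}{M+|z|}\Big)^\kappa\lesssim R\ip x^\kappa,\qquad |x|\le\frac{\delta}{2R}.
\end{equation}
Since $m\le H_M$, this gives (i).

To check (ii), suppose that $L$ is not a differential operator. A change of variables and (A3) bound the tail integral by a multiple of
\begin{equation}\label{eq:tail}
\delta^{-d-\alpha}\big(T(e)+R^{-\alpha}T(g)\big)\le2h^{c/2}.
\end{equation}

To check (iii), observe that $h(1+|y|/h)^\kappa\le(h/M)^{1-\kappa}H_M(y)$. By (A2), \eqref{eq:slow} and Lemma~\ref{lem:scale},
\[
N_1(\xi^{z,R};x)=R^{-\alpha}N_R(\xi;z+Rx)\to0
\]
locally uniformly in $x$. By (A1) and $h/R\to0$, a subsequence of $(\nu^{z,R},b^{z,R})$ converges to a pair of functions with values in $[A^{-1},A]$.

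The rescaled solutions therefore converge to a slowly growing solution of \eqref{eq:lim} with $\xi=0$. This solution is nonzero at the origin, because $m(z)=R$. But $(0,0)$ is also a solution, which contradicts Proposition~\ref{prop:liouville}. The pointwise bounds are proved.

Now suppose that $\mu(B(0,R))=0$, where $R=\Lambda h\le r/2$ and $\Lambda\ge1$. Take a nonnegative $\varphi\in C_c^\infty(B(0,1))$ of integral one. By the bound on $e$, (A3) and Lemma~\ref{lem:kernel}(1),
\[
A^{-1}\le\int b^{0,R}\varphi=-\int e^{0,R}L_R^*\varphi\lesssim\Lambda^{1/8-\alpha}+h^c .
\]
This is impossible when $\Lambda$ is a large constant and $h$ is small.

(2) Apply Proposition~\ref{prop:compact} to $(e^{0,h},g^{0,h})$ on the balls of radius $r/(2h)$. Condition (i) follows from statement (1). Condition (ii) follows as in \eqref{eq:tail}, with $\delta=r$ and $R=h$. Condition (iii) follows from (A1), (A2) and the assumed convergence. Uniqueness is given by Proposition~\ref{prop:liouville}. \qed

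\section{Applications to Shape Constrained Estimation}\label{sec:app}

We now verify admissibility in the four models, at the two scales
\[
h_n=n^{-1/(2\alpha+d)},\qquad \bar h_n=(\log n/n)^{1/(2\alpha+d)}.
\]
Throughout this section, (P) holds and $J$ is a compact subset of $\X_0$. The first proposition supplies (A3). A bound of order $n^{-1/2}$ on $T(g)$ is enough, because $n^{-1/2}=h_n^{\alpha+d/2}$.

\begin{proposition}\label{prop:crude}
There is $c_1>0$ such that $\|e\|_\infty+\sup_Jg=O_P(n^{-c_1})$. In models (R1), (R2) and (M1), we also have $T(g)=O_P(n^{-1/2})$.
\end{proposition}

\begin{proof}
In the regression models, \eqref{eq:energy} and the Cauchy--Schwarz inequality give $\|e\|_\nu=O_P(1)$. Hence $\|e\|_{H^s(\X)}=O_P(1)$ by Lemma~\ref{lem:kkt}. The squared norm of $\xi$ in the dual of $H^s(\X)$ has expectation $O(\sum_ip_i^2)=O(1/n)$. Using \eqref{eq:energy} again, we get $\|e\|_\nu^2+T(g)=O_P(n^{-1/2})$. Moreover, $\int_\X|e|\le\|e\|_\nu+O_P(n^{-\gamma/d})$.

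In the mixture models we use a standard device for convex classes of densities \cite{vdG}. Put $\psi=e/(\wh f+f)$, with $0/0=0$. Then $e/\wh f\le2\psi$ at the observations, and $2\int\psi\,dP=-\int e^2/(\wh f+f)$. Since $\int g\,d\mu_0=\int(e/\wh f)\,dP_n$, we obtain
\begin{equation}\label{eq:vdg}
\int g\,d\mu_0+\int\frac{e^2}{\wh f+f}\le2\int\psi\,d(P_n-P).
\end{equation}
In (M1), $f$ is bounded below and $s>d/2$, so $\psi$ is bounded in $H^s$. The right side of \eqref{eq:vdg} is then $O_P(n^{-1/2})$.

In (M2), cover $B(0,n^\epsilon)$ by disjoint cubes of side $\delta=n^{-1/(2d)}$. On a cube where $\inf f\ge\delta^{\gamma/2}$, the oscillation of $\psi$ is $O(\delta^{\gamma/2})$. On the other cubes, $f\lesssim\delta^{\gamma/2}$. Also $|\psi|\le1$, and the sum of $|P_n(Q)-P(Q)|$ over the cubes has expectation $O((n^{\epsilon d}\delta^{-d}/n)^{1/2})$. The right side of \eqref{eq:vdg} is therefore
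\[
O_P\big(n^{\epsilon d}\delta^{\gamma/2}+n^{\epsilon d/2-1/4}+n^{-\epsilon p}\big).
\]
For small $\epsilon$, this is a negative power of $n$.

In every model, then, the integrals of $|e|$ over unit balls and of $g$ over a neighborhood of $J$ are polynomially small. The function $e$ is $O_P(1)$ in $C^\gamma(\X)$. A function that is bounded in $C^\gamma$ on a fixed ball, with $L^1$-norm $\eta\le1$ there, has sup-norm $O(\eta^{\gamma/(\gamma+d)})$. This gives the bound on $e$. It follows that the measure $L^*g=e\nu-\xi$ has total variation $O_P(1)$ near $J$. By Lemma~\ref{lem:kernel}(2), applied at a fixed scale, $g$ is $O_P(1)$ in $C^\gamma$ near $J$. The same interpolation gives the bound on $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Put $D=\max_i|y_i-f(x_i)|$ and $h=D^{1/\alpha}+C_1n^{-1/d}$, with $C_1$ large. Then (A1) and (A2) hold around every point of $J$, with fixed constants. Since $\ip{\xi,e}\le D\|e\|_\nu$, inequality \eqref{eq:energy} gives $\|e\|_\nu\lesssim h^\alpha$ and $T(g)\lesssim h^{2\alpha}$. If $h$ is small, the interpolation argument above gives (A3) for a fixed $c>0$, and Theorem~\ref{thm:main} applies. If $h$ is bounded below, Lemma~\ref{lem:kkt} gives $\|e\|_\infty\lesssim1+D\lesssim h^\alpha$.
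\end{proof}

The limit theorems need one more assumption.
\begin{itemize}
\item[(C)] The density $b$ is continuous on $\X_0$. In the regression models, $\max_i|np_i-q(x_i)|\to0$ for a continuous positive function $q$.
\end{itemize}
For a regular grid, $q=1$. Put $a=1$ and $\tau^2=\sigma^2q$ in the regression models, and $a=1/f$ and $\tau^2=f$ in the mixture models. Under (C), a direct calculation gives, for $h\in\{h_n,\bar h_n\}$ and a fixed test function $\varphi$,
\begin{equation}\label{eq:var}
\operatorname{Var}\ip{\xi^{z,h},\varphi}=(1+o(1))\,\frac{a(z)^2\tau(z)^2\|\varphi\|_2^2}{nh^{2\alpha+d}},\qquad\text{uniformly in }z\in J .
\end{equation}
Define
\[
\bar\tau=\tau\sqrt{\frac{2d}{2\alpha+d}},\qquad \zeta_{n,z}=\frac{\xi^{z,\bar h_n}}{a(z)\bar\tau(z)} .
\]
The next proposition collects the required properties of $\nu$ and $\xi$.

\begin{proposition}\label{prop:noise}
The following hold in each model.
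\begin{itemize}
\item[(1)] Fix $\epsilon>0$ and $h\in\{h_n,\bar h_n\}$. Then $\nu(Q)/|Q|-a(z)\to0$ in probability, uniformly over $z\in J$ and cubes $Q\ni z$ of side $\epsilon h$.
\item[(2)] There is $A$ such that $\sup_{x\in J}N_{\bar h_n}(\xi;x)\le A\bar h_n^\alpha$ with probability tending to one.
\item[(3)] For fixed $z$, we have $\sup_{x\in J}(1+|x-z|/h_n)^{-1/8}N_{h_n}(\xi;x)=O_P(h_n^\alpha)$.
\item[(4)] Assume (C), and let $J$ have nonempty interior. If $\varphi$ is a test function with $\|\varphi\|_2=1$, then $\max_{z\in J}\ip{\zeta_{n,z},\varphi}\to1$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
(1) In the regression models, the cells have diameter $o(h)$. In the mixture models, $nh^d\ge n^{2/3}$. Bernstein's inequality and a union bound over a fine grid then give $P_n(Q)/P(Q)\to1$ uniformly. Also $\wh f\to f$ uniformly, by Proposition~\ref{prop:crude}.

(2), (3) Define $N_h^*$ like $N_h$, but with test functions supported in $B(0,1+\sqrt d)$. Then $N_h(\xi;x)\le N_h^*(\xi;x')$ for a nearest point $x'$ of $h\mathbb Z^d$. For $x'$ near $J$, the variable $N_h^*(\xi;x')$ is the Hilbert space norm of a sum of independent centered vectors. Their total second moment is $O((nh^d)^{-1})$. They are Gaussian in the regression models, and have norm $O((nh^d)^{-1})$ in the mixture models. Gaussian concentration, or Bernstein's inequality in Hilbert space \cite{Pinelis}, gives a constant $c_2>0$ with
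\[
\mathbb P\Big(N_h^*(\xi;x')>t\,(nh^d)^{-1/2}\Big)\le2\exp\Big(-c_2\min\big(t^2,\,t\sqrt{nh^d}\big)\Big).
\]
For (2), take $t=A\sqrt{\log n}$ and sum over the lattice points. For (3), take $t=A(1+|x'-z|/h_n)^{1/8}$. The sum of the probabilities then tends to zero as $A\to\infty$, uniformly in $n$.

(4) Write $h=\bar h_n$. By \eqref{eq:var}, the variance of $\ip{\zeta_{n,z},\varphi}$ is $(1+o(1))/(2d\log(1/h))$. Hence, for fixed $t>0$,
\[
\mathbb P\big(\ip{\zeta_{n,z},\varphi}>t\big)=h^{dt^2+o(1)}\qquad\text{uniformly in }z\in J .
\]
In the regression models this is the Gaussian tail. In the mixture models it follows from Kolmogorov's exponential bounds, since $nh^d/\log n\to\infty$. It remains true if $nP_n$ is replaced by a Poisson process of intensity $nP$.

For the upper bound, take $t>1$ and use a union bound over an $\epsilon h$-net of $J$. By statement (2), moving $z$ by $\epsilon h$ changes $\ip{\zeta_{n,z},\varphi}$ by $O(\epsilon)$, with probability tending to one.

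For the lower bound, take $t<1$ and choose $\asymp h^{-d}$ centers in $J$ whose test functions have disjoint supports. In the regression models and for the Poisson process, the corresponding variables are independent. The probability that none exceeds $t$ is at most $\exp(-h^{-d(1-t^2)+o(1)})$. Conditioning the Poisson process to have $n$ points multiplies this bound by $O(\sqrt n)$, so it still tends to zero.
\end{proof}

These propositions and the local stability property give the sup-norm rate.

\begin{theorem}\label{thm:rate}
Let $\alpha>d$, and assume (P) in one of the models (R1), (R2), (M1), (M2). For every compact $J\subset\X_0$ there is $C$ such that, with probability tending to one,
\[
\sup_J|\wh f-f|\le C\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\qquad
\sup_{z\in J}\operatorname{dist}(z,\operatorname{supp}\wh\mu)\le C\Big(\frac{\log n}{n}\Big)^{\frac1{2\alpha+d}} .
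\]
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:crude} and \ref{prop:noise} to a compact neighborhood of $J$ in $\X_0$. They give fixed $r,A,c$ such that, with probability tending to one, $(e,g)$ is admissible at scale $\bar h_n$ around every $z\in J$. Now use Theorem~\ref{thm:main}(1) at each center.
\end{proof}

To state the limit theorem, define
\[
\mathcal A:=\sup\big\{|u(0)|\ :\ u\in C(\R^d),\ \|u\|_2\le1,\ 1+L_0u\ge0\big\}.
\]
For such $u$, the measure $1+L_0u$ has uniformly bounded mass on unit balls, by Lemma~\ref{lem:kernel}(1). These functions are therefore uniformly bounded, by Lemma~\ref{lem:kernel}(2), and $0<\mathcal A<\infty$. Extremal problems of this type are familiar from exact minimax theory in the sup-norm \cite{Donoho}.

\begin{theorem}\label{thm:limit}
Let $\alpha>d$, and assume (P) and (C) in one of the models (R1), (R2), (M1), (M2).
\begin{itemize}
\item[(1)] Let $W$ be Gaussian white noise on $\R^d$. Almost surely, the problem
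\[
L_0^*G=E-W,\qquad G\ge0,\qquad 1+L_0E\ge0,\qquad G\,(1+L_0E)=0
\]
has exactly one slowly growing solution. The field $E$ is stationary, and $E(0)$ is not almost surely constant. For $z\in\X_0$, put $\eta=(\tau(z)/b(z))^{2/(2\alpha+d)}$. Then
\[
n^{\frac{\alpha}{2\alpha+d}}\,(\wh f-f)(z+h_nx)\ \longrightarrow\ b(z)\,\eta^\alpha E(x/\eta)
\]
in distribution, as processes in $x$, for uniform convergence on compact sets.
\item[(2)] If the compact set $J\subset\X_0$ is the closure of a nonempty open set, then in probability
\[
\Big(\frac{n}{\log n}\Big)^{\frac{\alpha}{2\alpha+d}}\sup_J|\wh f-f|\ \longrightarrow\ \mathcal A\,\max_{z\in J}\Big[b(z)^d\Big(\frac{2d\,\tau(z)^2}{2\alpha+d}\Big)^{\alpha}\Big]^{\frac1{2\alpha+d}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) By Proposition~\ref{prop:noise}(3), the sequence $\xi^{z,h_n}$ is tight in $H^{-s-1}_{\rm loc}$. By \eqref{eq:var} and the Lindeberg theorem, it converges in law to $a(z)\tau(z)W$. Also $\nu^{z,h_n}\to a(z)$ vaguely in probability, and $b^{z,h_n}\to b(z)$.

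Fix small $r$ and $c$. Let $A_n$ be the least $A$ for which $(e,g)$ is admissible at scale $h_n$ around $z$, with $A_n=\infty$ if there is none. Propositions~\ref{prop:crude} and \ref{prop:noise} show that $A_n=O_P(1)$. Every subsequence thus has a further subsequence along which $(\xi^{z,h_n},\nu^{z,h_n},A_n)$ converges in law. By Skorokhod's representation, we may realize the samples on one probability space so that this convergence is almost sure. Theorem~\ref{thm:main}(2) then shows that $(e^{z,h_n},g^{z,h_n})$ converges almost surely to the unique slowly growing solution of \eqref{eq:lim} with data $(a(z)\tau(z)W,a(z),b(z))$.

The map from the noise to this solution has a Borel graph and is therefore Borel measurable. Hence the limit law does not depend on the subsequence. The substitution
\[
e=b(z)\eta^\alpha E(\cdot/\eta),\qquad g=a(z)b(z)\eta^{2\alpha}G(\cdot/\eta)
\]
gives the stated problem, because $b(z)\eta^{\alpha+d/2}=\tau(z)$ and $\eta^{d/2}W(\eta\,\cdot)$ is white noise.

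Stationarity follows from uniqueness. If $E(0)$ were almost surely constant, then $E$ would be a constant function. This would give $1+L_0E=1$, hence $G=0$ and $W=E$, which is impossible.

(2) The dilations $u\mapsto b(z)t^\alpha u(\cdot/t)$ show that
\[
\Phi(z):=\sup\big\{|u(0)|:u\in C(\R^d),\ \|u\|_2\le\bar\tau(z),\ b(z)+L_0u\ge0\big\}
=\mathcal A\big[b(z)^d\bar\tau(z)^{2\alpha}\big]^{\frac1{2\alpha+d}} .
\]
They also show that the supremum may be restricted to $\|u\|_2=\bar\tau(z)$. We must prove that $\bar h_n^{-\alpha}\sup_J|e|\to\max_J\Phi$.

It is enough to prove almost sure convergence along a further subsequence of any subsequence. We may therefore assume the following almost surely. The solutions are eventually admissible at scale $\bar h_n$ around all points of $J$, with fixed constants. Proposition~\ref{prop:noise}(1) holds for all rational $\epsilon$. Proposition~\ref{prop:noise}(4) holds for $J$ and all rational balls in $J$, and for a countable dense family of normalized test functions. Then, for any centers $z_n\in J$, the sequence $\zeta_{n,z_n}$ is precompact in $H^{-s-1}_{\rm loc}$, and its limit points lie in the unit ball of $L^2(\R^d)$.

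For the upper bound, let $z_n$ maximize $|e|$ over $J$. Consider any subsequence along which $z_n\to z$ and $\zeta_{n,z_n}\to\zeta$. By Theorem~\ref{thm:main}(2), $e^{z_n,\bar h_n}$ converges to the first component $u$ of the solution with data $(a(z)\bar\tau(z)\zeta,a(z),b(z))$. Comparison with the zero solution in \eqref{eq:contract} gives $\|u\|_2\le\bar\tau(z)$. Thus $\bar h_n^{-\alpha}|e(z_n)|\to|u(0)|\le\Phi(z)$.

For the lower bound, fix $z\in J$ and a competitor $u$ for $\Phi(z)$ with $\|u\|_2=\bar\tau(z)$. Choose $\varphi_j$ in the dense family with $\varphi_j\to u/\bar\tau(z)$ in $L^2$. For each $j$ there are centers $z_{n,j}\in J$, within $1/j$ of $z$, such that $\ip{\zeta_{n,z_{n,j}},\varphi_j}\to1$. Every limit point of $\zeta_{n,z_{n,j}}$ has norm at most one and inner product one with $\varphi_j$, so it equals $\varphi_j$. A diagonal choice gives $z_n\to z$ with $\zeta_{n,z_n}\to u/\bar\tau(z)$, that is, $\xi^{z_n,\bar h_n}\to a(z)u$. The pair $(u,0)$ is a bounded solution of \eqref{eq:lim} for this noise. Hence $\bar h_n^{-\alpha}e(z_n)\to u(0)$ by Theorem~\ref{thm:main}(2). Taking the supremum over $u$ and $z$ completes the proof.
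\end{proof}

\begin{remark}\rm
The rate in Theorem~\ref{thm:rate} is the classical minimax sup-norm rate for smoothness $\alpha$ in $d$ variables \cite{Stone}. The estimators attain it without a bandwidth, and in (R2) the limits in Theorem~\ref{thm:limit} do not depend on $V$. Some condition like $\alpha>d$ is needed. For $\ell=\ip\omega^\alpha$ with $\alpha\le d$, the kernel $K$ is unbounded, and so is the likelihood.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

For strictly satisfied elliptic constraints of real order $\alpha>d$, a Liouville theorem can take over the role that spline theory plays for integer orders in one variable. In the four models considered, it gives the sup-norm rate and, under (C), the exact constant and the pointwise limit law. The argument does not cover boundary points or regions where $Lf$ vanishes. Two further questions remain: removing the mass bound in (R2), and allowing nonlocal operators in (M2). In both cases, the main missing ingredient is the preliminary estimate (A3).

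\end{document}
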